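# Certifying the Infinite-Data Model of an Analytic Learner from Held-Out Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a test of whether an iterative learner, run on a sample, has produced nearly the model it would produce from infinite data. The test applies whenever the learner's steps average statistics that are bounded and analytic on a known complex neighborhood of the run. For every distribution and sample size, it accepts an inaccurate run with probability at most $\delta$. This requires no contraction, convexity or conditioning assumption.

For stable learners the test is nearly as cheap as learning. Suppose $N$ example accesses keep every step accurate with high probability, even when the examples receive complex weights of no greater variance and the steps receive a small Gaussian noise. Then $N$ times a polylogarithmic factor suffices to obtain both the model and its certificate. We give explicit conditions under which this holds for EM and for stochastic gradient descent, and show that an accurate output alone is not enough for any method.

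## 1 An Approach to Certified Large-Scale Learning

When data is abundant and time is short, we would like to stop reading as soon as more data could not change the model. Domingos and Hulten [5] made this precise by comparing a learner's output with the output it would give if every step used infinitely many examples. They bound the sampling error of each step and propagate the bounds through the later steps. The resulting guarantee needs no assumption on the distribution, but it can cost far more than the model does. In 24 of their 64 synthetic experiments no bound of the required size was found.

The difficulty appears as soon as there is more than one step. For a single mean, a confidence interval costs about as much as an accurate estimate. Over $m$ steps, sampling errors cancel one another and are damped by later steps, while their bounds add up and are multiplied by worst-case factors. Comparing repeated runs takes account of the cancellation but proves nothing, since all the runs may share an error.

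We show that a rigorous certificate can benefit from the same cancellation as the learner. The approach has three steps:

1. Join the sample to the true distribution by a line of mixtures, and view the learner's output as a power series along this line.

2. Move along the line at a random speed, by giving signed weights to held-out examples. The line is unknown, and the noise in this estimate of it may be as large as the signal. We choose the weights so that the speed changes the mean of the estimate but leaves the distribution of its noise almost unchanged.

3. Compute logarithmically many Taylor coefficients of the resulting run, and check that they are small. Noise that is independent of the speed cannot often cancel a large true coefficient.

Theorem 1 shows that the test is valid for every analytic learner and every distribution. Theorem 2 shows that it has polylogarithmic overhead whenever the learner is accurate in a sense that allows complex weights. The dimension and the number of steps enter this overhead only through logarithms. We know of no earlier method with both properties.

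Existing analyses of finite-data EM assume properties of the unknown population, such as contraction [2]. Interval and Taylor-model methods [3], including those for gradient training [15], enclose the effect of every permitted error. Section 4 shows that this can waste a factor of nearly $m$ in examples, even if the enclosure is exact. The bootstrap [7] needs regularity conditions, and the HulC [10] needs control of the median bias. Certificates for statistical algorithms [12] concern runs whose queries are answered within a tolerance, which may end far from the exact run.

The closest statistical method is the higher-order infinitesimal jackknife of Giordano, Jordan and Broderick [8]. It also expands an estimator in its example weights. Its error bounds concern reweightings of the sample at hand, and they require uniform bounds on derivative arrays and on an inverse Hessian.

Our proofs borrow three ideas. Controlling a power series through its restrictions to lines is classical [11], and Bürgisser, Cucker and Lairez [4] use random directions to estimate a condition number. Poisson sampling with matched moments is a standard device in lower bounds [16], which we use here in an algorithm. The scale of our Gaussian noise is that of the Gaussian mechanism in differential privacy [6].

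## 2 A Loss Bound for Analytic Learners

Examples come from an unknown distribution $P$. The learner has $m$ steps and a fixed initialization. Step $i$ averages a statistic $\phi_i(a_1,\ldots,a_{i-1};x)\in\mathbb R^{d_i}$ over examples $x$, and calls the result $a_i$. We write $a=(a_1,\ldots,a_m)$, abbreviate the statistic to $\phi_i(a;x)$, and use $|\cdot|$ for the Euclidean norm. Arithmetic is exact.

The learner is *analytic* if each $\phi_i$ extends to a known complex open set $U_i$, on which it is holomorphic in $a$, measurable in $x$, real at real points, and satisfies

$$|\phi_i(a;x)|\le B,\qquad |\phi_i(a;x)-\phi_i(a;x')|\le R_i \tag{1}$$

for known constants $0<R_i\le 2B$. A run that leaves some $U_i$ is undefined.

A *schedule* gives step $i$ a set $I_i$ of $n_i\ge1$ example indices. It makes $N=\sum_i n_i$ example accesses. Let $\nu$ be the largest number of steps that share an index, so that $\nu=1$ if every step uses fresh examples. Put

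$$F_i(a)=\mathbb E_{x\sim P}\,\phi_i(a;x),\qquad \hat F_i(a)=\frac1{n_i}\sum_{j\in I_i}\phi_i(a;x_j),\qquad D_i=F_i-\hat F_i .$$

The infinite-data run $a^\infty$ and the finite-data run $b$ are defined recursively by $a^\infty_i=F_i(a^\infty)$ and $b_i=\hat F_i(b)$.

The user chooses a tolerance $w_i>0$ for each step, and we measure loss by $\|a\|=\max_i|a_i|/w_i$. A *tube* is a closed complex ball in this norm. It is *admissible* if all its points satisfy $(a_1,\ldots,a_{i-1})\in U_i$ for every $i$. Checking this needs no knowledge of $P$.

In this section the training examples $x_j$ are fixed, and we assume that the tube of radius 1 about $b$ is admissible. If it is not, the test rejects.

We first construct the weights. Let

$$J=\Big\lceil\log_2\Big(400B\sum_i \frac{n_i}{R_i}\Big)\Big\rceil,\qquad \kappa_i=\frac{32J}{n_i},\qquad \sigma_i=\sqrt\nu\,\kappa_iR_i . \tag{2}$$

Note that $2^J\ge200N$. For $r=1,\ldots,2J$, set

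$$\theta_r=\frac{(2r-1)\pi}{2J},\qquad u_r=\sin\theta_r,\qquad c_r=\frac{(-1)^{r+1}}{4J\sin^2(\theta_r/2)} .$$

Riesz's interpolation formula [14] states that $T'(0)=\sum_r c_rT(\theta_r)$ for every trigonometric polynomial $T$ of degree at most $J$. Applying it to $p(\sin\theta)$ and to $\sin J\theta$ gives

$$\sum_r c_r\,p(u_r)=p'(0)\quad\text{for polynomials $p$ of degree at most $J$},\qquad \sum_r|c_r|=J. \tag{3}$$

In particular $\sum_rc_r=0$. Hence $\pi_\tau(r)=(|c_r|+\tau c_r)/J$ is a probability distribution for each $\tau\in[-1,1]$. Under it $u_r$ has mean $\tau/J$, while its moments of orders $2,\ldots,J$ do not depend on $\tau$.

A *trial* proceeds as follows.

1. Draw $\tau$ uniformly from $[-1,1]$. For each index $j$, draw a list $\Xi_j$ containing a Poisson(1) number of independent pairs $(x,r)$, with $x\sim P$ and $r\sim\pi_\tau$. Define
$$Y_i(a)=\kappa_i\sum_{j\in I_i}\ \sum_{(x,r)\in\Xi_j}u_r\big(\phi_i(a;x)-\phi_i(a;x_j)\big).$$

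2. Draw independent real vectors $G_{ik}\sim\mathcal N(0,\sigma_i^2I_{d_i})$. For $i=1,\ldots,m$, compute the polynomial
$$a_i(\zeta)=\Big[\hat F_i(a(\zeta))+\zeta\,Y_i(a(\zeta))\Big]_J+\sum_{k=1}^J G_{ik}\zeta^k, \tag{4}$$
where $[\cdot]_J$ denotes the Taylor polynomial of degree $J$ at $\zeta=0$.

3. Write $a_i(\zeta)=b_i+\sum_{k=1}^JA_{ik}\zeta^k$. Step $i$ *passes* if $\sum_k|A_{ik}|\le w_i$, and the trial passes if all steps do.

Given $\tau$, the mean of $Y_i$ is $32\tau D_i$. The following lemma says that this is almost the only effect $\tau$ has. Let $\Pi(\tau,t)$ be the probability of passing when the labels $r$ are drawn from $\pi_\tau$ and $Y_i$ is replaced by $Y_i+tD_i$. We can only carry out trials with $t=0$.

**Lemma 1.** *For every $\tau\in[-1,1]$, $\ |\Pi(\tau,0)-\Pi(0,32\tau)|\le 1/24$.*

*Proof.* Let $A_i=(A_{i1},\ldots,A_{iJ})$, and regard $A=(A_1,\ldots,A_m)$ as a real variable that determines $a(\zeta)$. Suppose steps $1,\ldots,i-1$ pass. Let $f_i$ and $h_i(x,j)$ list the Taylor coefficients of orders $1,\ldots,J$ of

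$$\hat F_i(a(\zeta))\qquad\text{and}\qquad \zeta\big(\phi_i(a(\zeta);x)-\phi_i(a(\zeta);x_j)\big).$$

Set both to zero if an earlier step fails, and set $h_i(x,j)=0$ if $j\notin I_i$. These real vectors depend on $A$ only through $A_1,\ldots,A_{i-1}$. Polynomials that pass stay in the tube for $|\zeta|\le1$, so (1) and Parseval's identity give $|h_i(x,j)|\le R_i$.

Let $\gamma_i$ be the density of $\mathcal N(0,\sigma_i^2I_{Jd_i})$. Given the lists, the probability of passing is

$$\int_{\text{all steps pass}}\ \prod_i\gamma_i(A_i-\mu_i)\,dA, \tag{5}$$

where

$$\mu_i=f_i+\kappa_i\sum_j\sum_{(x,r)\in\Xi_j}u_rh_i(x,j)+\frac t{n_i}\sum_j\mathbb E_x h_i(x,j).$$

For complex $z$, let $q_{x,j}(z)$ be the integral (5) with each $\mu_i$ replaced by $\mu_i+z\kappa_ih_i(x,j)$. The region of integration is compact, so $q_{x,j}$ is entire.

Giving the argument of $\gamma_i$ an imaginary part $y$ multiplies its modulus by $\exp(|y|^2/2\sigma_i^2)$. Since $j$ belongs to at most $\nu$ steps,

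$$\sum_i\kappa_i^2|h_i(x,j)|^2/\sigma_i^2\le1 .$$

For real $z$ the integrand is a probability density on the whole space, as we see by integrating out $A_m,A_{m-1},\ldots$ in turn. Therefore $|q_{x,j}(z)|\le e^{(\operatorname{Im}z)^2/2}$. By Cauchy's estimate on $|z|=2$, the $k$th Taylor coefficient of $q_{x,j}$ has modulus at most $e^22^{-k}$. Applying (3) to the terms of degree at most $J$ and bounding the rest,

$$\Big|\sum_rc_r\,q_{x,j}(u_r)-q_{x,j}'(0)\Big|\le Je^22^{-J}. \tag{6}$$

We now differentiate $\Pi$. The numbers of pairs with index $j$ and label $r$ are independent Poisson variables with means $\pi_\tau(r)$. The derivative of a Poisson expectation in its mean is the expected effect of adding one point, and adding $(x,r)$ to $\Xi_j$ changes (5) to $q_{x,j}(u_r)$. Using $\sum_rc_r=0$,

$$\partial_\tau\Pi=\frac1J\sum_j\mathbb E\sum_rc_r\,q_{x,j}(u_r),$$

where the expectation is over the lists and an independent $x\sim P$. Differentiating (5) in $t$ and using $32/n_i=\kappa_i/J$,

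$$32\,\partial_t\Pi=\frac1J\sum_j\mathbb E\,q_{x,j}'(0).$$

The uniform bound on $q_{x,j}$ justifies both differentiations and makes the derivatives continuous.

There are at most $N$ indices. By (6), the derivative of $s\mapsto\Pi(s,32(\tau-s))$ therefore has modulus at most $Ne^22^{-J}\le e^2/200<1/24$. Integrating from $0$ to $\tau$ proves the lemma. ∎

We may thus reason as if we could move exactly toward $P$. To remove the noise we use a theorem of Pólya [1]. If $p$ is a real polynomial of degree $k\ge1$ with leading coefficient $c$, then

$$\operatorname{length}\{t\in\mathbb R:|p(t)|\le w\}\le4\,(w/|c|)^{1/k}. \tag{7}$$

**Lemma 2.** *If a trial passes with probability at least $3/8$, then $a^\infty$ is defined and $\|a^\infty-b\|\le1/3$.*

*Proof.* Consider an ideal trial that draws its labels from $\pi_0$ and uses $Y_i+tD_i$, with $t$ uniform on $[-32,32]$. By Lemma 1 it passes with probability at least $1/3$. In this trial $t$ is independent of $(Y,G)$.

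For a real vector $v=(v_1,\ldots,v_m)$ put $|v|_\sigma^2=\sum_i|v_i|^2/\sigma_i^2$. Fix $v$ with $|v|_\sigma\le1/96$, and replace each $G_{i1}$ by $G_{i1}+tv_i$. Given $t$, this changes the law of $G$ by at most $|t||v|_\sigma/2$ in total variation. Since $\mathbb E|t|=16$, the shifted trial passes with probability at least $1/3-1/12=1/4$. We can therefore fix $(Y,G)$ so that it passes for a set of $t$ of length at least 16.

Define $\alpha(z,\zeta)$ recursively by

$$\alpha_i=\hat F_i(\alpha)+z\big(D_i(\alpha)+v_i\big)+\zeta Y_i(\alpha)+\sum_kG_{ik}\zeta^k .$$

It is holomorphic near $(0,0)$, where it equals $b$. By induction on $i$, the shifted trial computes the Taylor polynomial of $\alpha(t\zeta,\zeta)$.

It follows that $A_{ik}$ is a polynomial in $t$ of degree at most $k$. Its coefficient of $t^k$ is the coefficient of $z^k$ in $\alpha_i(z,0)$, which we call $H_{ik}(v)$. This real vector is a polynomial in $v$ and does not depend on $Y$ or $G$.

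If $H_{ik}(v)\ne0$, apply (7) to the component of $A_{ik}$ in its direction. That component has modulus at most $w_i$ on a set of length at least 16. Hence, for every $v$ in the ball,

$$|H_{ik}(v)|\le4^{-k}w_i\qquad(1\le k\le J). \tag{8}$$

Let $H_v(z)$ have blocks $b_i+\sum_{k=1}^JH_{ik}(v)z^k$. By (8) it lies in the admissible tube for $|z|\le2$, and $\|H_v(1)-b\|\le1/3$. Consider its residual

$$e_v(z)=H_v(z)-(1-z)\hat F(H_v(z))-zF(H_v(z))-zv .$$

The Taylor coefficients of $e_v$ vanish through order $J$, because $H_v$ agrees with $\alpha(z,0)$ to that order. The higher coefficients come only from the two middle terms, whose sum is bounded by $5B$ in each block on $|z|\le2$. By Cauchy's estimate, each block of $e_v(1)$ has norm at most $5B2^{-J}$. By (2),

$$|e_v(1)|_\sigma\le5B2^{-J}\sum_i\frac{n_i}{32R_i}<\frac1{96}.$$

Thus $v\mapsto-e_v(1)$ maps the real ball $|v|_\sigma\le1/96$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $H_v(1)=F(H_v(1))$. This is the recursion that defines $a^\infty$, so $a^\infty=H_v(1)$. ∎

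The *test* runs $\lceil32\ln(1/\delta)\rceil$ independent trials and accepts if at least half of them pass. By Hoeffding's inequality, it accepts with probability at most $\delta$ when the passing probability is below $3/8$. It accepts with probability at least $1-\delta$ when the passing probability is at least $5/8$. We have proved the following.

**Theorem 1.** *Fix any analytic learner, distribution, schedule, tolerances and training examples. Unless $a^\infty$ is defined and $\|a^\infty-b\|\le1/3$, the test accepts with probability at most $\delta$.*

Only the held-out examples need to be independent draws from $P$. The training examples may be dependent, selected by a heuristic, or synthetic.

## 3 A Fast Certified Algorithm

We now ask how many examples make the test accept. The natural benchmark is the number that makes the learner accurate.

**Goal:** *Given a schedule on which the learner is accurate, obtain a certified model with nearly the same number of example accesses.*

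Section 4 shows that this is impossible if accuracy refers only to the ordinary run's output. We therefore require accuracy at every step, for a wider family of runs with no greater variance.

A *reweighted run* replaces each example by a weighted average of independent examples. For each index $j$, fix finitely many complex numbers $z_{js}$ with

$$\sum_sz_{js}=1,\qquad\sum_s|z_{js}|^2\le1 .$$

Draw independent $x_{js}\sim P$ and compute

$$a_i=\frac1{n_i}\sum_{j\in I_i}\sum_sz_{js}\,\phi_i(a;x_{js})+g_i . \tag{9}$$

The $g_i$ are independent of each other and of the examples. The coordinates of $g_i$ are i.i.d. centered Gaussians in $\mathbb C=\mathbb R^2$, with mean square at most $\nu R_i^2/n_i^2$. This noise is below the sampling scale $R_i/\sqrt{n_i}$ once $n_i\ge\nu d_i$. The ordinary run is the case with a single weight and $g_i=0$.

Let

$$S=8+\sum_i\Big(d_i+\frac B{w_i}+\frac{Bn_i}{R_i}\Big).$$

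Call a schedule *stable* if two conditions hold:

- The tube of radius 2 about $a^\infty$ is admissible.
- Each reweighted run, with probability at least $1-S^{-C_0}$, is defined and satisfies $\|a-a^\infty\|\le1/4$.

Here $C_0$ is an absolute constant, fixed in the next proof. The second condition concerns one fixed choice of weights at a time.

To *enlarge* a schedule by $M$ is to replace each index by a block of $M$ indices. This multiplies each $n_i$ by $M$ and preserves $\nu$.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Take a stable schedule for an analytic learner, enlarge it by $M=\lceil C_1\ln^3S\rceil$, and run the learner on independent examples from $P$. Then the test accepts with probability at least $0.9(1-\delta)$. The expected number of example accesses, for learning and testing together, is*

$$O\big(N\log^3S\,\log(2/\delta)\big).$$

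*Proof.* Let $J,\hat F,Y,G$ refer to the enlarged schedule. Since $J\le\log_2(800MS)$, we can fix $C_1$ so that $M\ge2^{18}J^3$ for all $S\ge8$. Then $J=O(\log S)$. We analyze one trial together with the training run.

Define $\alpha(\lambda,\zeta)$ by

$$\alpha_i=\hat F_i(\alpha)+\lambda\Big(\zeta Y_i(\alpha)+\sum_kG_{ik}\zeta^k\Big),$$

wherever this recursion makes sense. Then $\alpha(0,\zeta)=b$, and the trial computes the Taylor polynomial of $\alpha(1,\zeta)$. For $0\le i\le m$, let

$$\Omega_i=\Big\{(\lambda,\zeta):\ |\lambda|\le\Big(2-\frac im\Big)\sqrt J,\ \ |\zeta|\le1+\frac{1-i/m}{J}\Big\}.$$

*Each point of $\Omega_0$ gives a reweighted run.* Let $K_1,\ldots,K_M$ be the lengths of the lists in one block. Each exceeds $J$ with probability at most $1/(J+1)!\le2^{-J}$. Since $\mathbb EK_s^2=2$, a Chernoff bound gives

$$\Pr\Big(\sum_s\min(K_s^2,J^2)>4M\Big)\le e^{-2M/(3J^2)}\le2^{-J}.$$

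We have $2^J\ge200MN$. So with probability at least $0.99$, all lengths are at most $J$ and every block has $\sum_sK_s^2\le4M$. Condition on $\tau$, on such lengths, and on the labels.

Fix $(\lambda,\zeta)\in\Omega_0$. Then $\alpha$ has the form (9) for the original schedule. A held-out example has weight $32J\lambda\zeta u_r/M$. A training example has weight $1/M$ minus the total weight of its list. The weights in each block therefore sum to 1. With $\beta=128J^{3/2}$, their squared moduli sum to at most

$$\frac1{M^2}\sum_s\big((1+\beta K_s)^2+\beta^2K_s\big)\le\frac{2+12\beta^2}{M}\le1 .$$

Each coordinate of the Gaussian term has mean square at most

$$4e^2J^2\cdot\nu\Big(\frac{32JR_i}{Mn_i}\Big)^2\le\frac{\nu R_i^2}{n_i^2}.$$

*Few points are bad.* Call a point bad if $\alpha$ is undefined there or $\|\alpha-a^\infty\|>1/4$. By stability, Fubini's theorem and Markov's inequality, with probability at least $0.99$ the bad points occupy at most a fraction $100S^{-C_0}$ of the volume of $\Omega_0$.

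Also, with probability at least $0.99$, $\sum_{i,k}|G_{ik}|$ is at most 100 times its mean. Assume both events. We have $|Y_i|\le32J^2R_i$, and each of $m$, $d_i$ and $B/w_i$ is at most $S$. Hence, wherever $\alpha_i$ is defined in $\Omega_0$,

$$|\alpha_i-a_i^\infty|\le Qw_i,$$

where $Q$ is a fixed power of $S$ that does not depend on $C_0$.

*No point of $\Omega_m$ is far from $a^\infty$.* We show by induction that, for every $l\le i$, the function $\alpha_l$ is holomorphic near $\Omega_i$ and satisfies $|\alpha_l-a_l^\infty|\le w_l/2$ on it.

Assume this for $i-1$. By admissibility, $\alpha_i$ is holomorphic near $\Omega_{i-1}$. Any point of $\Omega_i$ is the center of a product of discs, of radii $\sqrt J/m$ and $1/(Jm)$, that lies in $\Omega_{i-1}$. This product occupies a fraction $1/(4m^4(J+1)^2)$ of $\Omega_0$. The value of $\alpha_i$ at the center is its average over the product, so

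$$\frac{|\alpha_i-a_i^\infty|}{w_i}\le\frac14+400\,m^4(J+1)^2\,Q\,S^{-C_0}.$$

We fix $C_0$ so that the right side is at most $1/2$ for all $S\ge8$. This completes the induction.

*The trial passes.* Taking $\lambda=0$ gives $\|b-a^\infty\|\le1/2$. So the tube of radius 1 about $b$ is admissible, and $\|\alpha-b\|\le1$ on $\Omega_m$. Schwarz's lemma in $\lambda$ gives $\|\alpha(1,\zeta)-b\|\le1/\sqrt J$ for $|\zeta|\le1$. By Parseval's identity $\sum_k|A_{ik}|^2\le w_i^2/J$, and by the Cauchy–Schwarz inequality $\sum_k|A_{ik}|\le w_i$.

Thus, with probability at least $0.97$, the tube is admissible and the trial passes. By Markov's inequality, with probability at least $0.9$ over the training examples, the tube is admissible and the conditional probability of passing is at least $5/8$. The test then accepts with probability at least $1-\delta$. Finally, the training run makes $MN$ accesses, and each trial makes $2MN$ in expectation. ∎

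An access during a trial evaluates $\phi_i$ on polynomials of degree $J$. If $\phi_i$ is built from arithmetic operations, exponentials and logarithms, this costs $O(J^2)$ ordinary evaluations [9]. The overhead in time is then also polylogarithmic, apart from the admissibility check.

A stable schedule need not be known in advance. As in [5], we can use a sequence of growing runs. Stage $r=1,2,\ldots$ applies the procedure of Theorem 2 to a given schedule enlarged by $2^r$, with error probability $\delta/(2r^2)$, where $\delta\le1/2$. We stop at the first acceptance.

By Theorem 1, the probability of ever accepting an inaccurate run is at most $\delta$. If the schedules are stable from stage $r_0$ on, each of those stages accepts with probability above $2/3$. The expected total cost is then within a constant factor of the cost of stage $r_0$.

It remains to express stability in familiar terms. Suppose each step uses fresh examples and all tolerances equal $w$. Let

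$$\Gamma=(I-F'(a^\infty))^{-1}.$$

Its block $\Gamma_{il}$ is the first-order effect on step $i$ of an error in step $l$. Choose $L_l$ and $V_{il}$ so that, on the tube of radius 1 about $a^\infty$,

$$|F_l(a)-F_l(a^\infty)-F_l'(a^\infty)(a-a^\infty)|\le L_lw^2,$$

$$\mathbb E_x\big|\Gamma_{il}\big(\phi_l(a;x)-F_l(a)\big)\big|^2\le V_{il}.$$

**Proposition 3.** *There is an absolute constant $C_2$ such that a schedule with $\nu=1$ and equal tolerances is stable if the tube of radius 2 about $a^\infty$ is admissible and, for every $i$,*

$$\sum_l\|\Gamma_{il}\|_{\rm op}L_l\le\frac1{8w},\qquad \sum_l\Big(\frac{V_{il}}{n_l}+\frac{\|\Gamma_{il}\|_{\rm F}^2R_l^2}{n_l^2}\Big)\le\frac{w^2}{C_2\ln^2S}. \tag{10}$$

*Proof.* In a reweighted run, write $a_l=F_l(a)+\xi_l+g_l$, where $\xi_l$ is the weighted sum of centered statistics. After the first step at which $|a_i-a_i^\infty|>w/4$, set all later $\xi_l$ to zero. Up to and including that step,

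$$a_i-a_i^\infty=\sum_{l\le i}\Gamma_{il}(\xi_l+g_l+\eta_l),\qquad|\eta_l|\le L_lw^2 .$$

By the first condition, the $\eta_l$ contribute at most $w/8$.

Let $s^2=w^2/(C_2\ln^2S)$. The sum $\sum_l\Gamma_{il}\xi_l$ is a martingale with one increment per example. Its increments have norm at most $s$, and their conditional variances sum to at most $s^2$. By Pinelis's inequality [13], such a martingale in a Hilbert space exceeds $y$ in norm with probability at most

$$2\exp\big(-y^2/(2s^2+2sy/3)\big).$$

The sum $\sum_l\Gamma_{il}g_l$ is a centered Gaussian vector of mean square at most $s^2$. Each of the two sums therefore exceeds $w/16$ with probability at most $4e^{-cw/s}=4S^{-c\sqrt{C_2}}$, for an absolute $c>0$. For large $C_2$, a union bound over the $m\le S$ steps completes the proof. ∎

The first condition in (10) says that the tolerance is small enough for errors to propagate almost linearly. The leading term of the second is the first-order mean squared error of the ordinary run, with variances maximized over the tube. In this regime the certificate costs nearly what that error dictates. The algorithm does not need to know $\Gamma$, $L$ or $V$, or whether the regime has been reached.

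## 4 Examples

**EM for mixtures of Gaussians.** As in [5], the mixing proportions and covariances of the $K$ components are known. Suppose the data lie in the unit ball of $\mathbb R^d$, and all covariance eigenvalues are at least $\vartheta^2$, where $\vartheta\le1$. The data need not come from a mixture.

Each iteration averages $(p_k(x),p_k(x)x)_{k\le K}$, where $p_k(x)$ is the posterior probability of component $k$. Call the averages $(s_k,y_k)$. The new means are $\mu_k=y_k/s_k$.

Let $U_i$ be the set on which the previous $s_k$ are nonzero and every component's log-density has imaginary part in $(-1,1)$ throughout the unit ball. On this set $\sum_k|p_k(x)|\le1/\cos1<2$. So (1) holds with $B=3$ and $R_i=6$.

Suppose a real run, on finite or infinite data, has all $s_k\ge s_0$. Its updated means lie in the unit ball. A complex change of size $\Delta\le s_0/2$ in one block changes the means by

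$$\sum_k|\mu_k'-\mu_k|^2\le8\Delta^2/s_0^2. \tag{11}$$

If $\Delta\le\rho:=s_0\vartheta^2/10$, each mean moves by at most $0.3\vartheta^2$, and the imaginary parts above are at most $2.3\times0.3<1$. The tube of radius 2 is therefore admissible when $w\le\rho/2$.

By Theorem 1 and (11), acceptance certifies that the sum of squared errors of the means is at most $w^2/s_0^2$ at every iteration. These are the bounds that Equation 4 of [5] needs in order to handle a convergence criterion.

For the cost, suppose the infinite-data run has all $s_k\ge s_0$. Cauchy's estimate gives $L_l=6/\rho^2$. Put

$$\Gamma_1=\max_i\sum_l\|\Gamma_{il}\|_{\rm op},\qquad \Gamma_2^2=\max_i\sum_l\|\Gamma_{il}\|_{\rm op}^2 .$$

If $w\le\rho^2/(48\Gamma_1)$, Proposition 3 shows that

$$O\Big(\frac{\Gamma_2^2\ln^2S}{w^2}+\frac{\Gamma_2\sqrt{Kd}\,\ln S}{w}\Big)$$

fresh examples per iteration form a stable schedule. The bound in [5] contains products of per-iteration error factors, which grow exponentially if those factors stay above a constant greater than 1. Here only the actual sensitivities $\Gamma_{il}$ appear.

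**Stochastic gradient descent.** Let $\phi_i(a;x)=a_{i-1}-h\,g(a_{i-1};x)$ in $\mathbb R^d$, and put $T=mh$. Suppose the gradient $g$ is holomorphic and bounded by 1 on a known bounded open set, which contains all complex points within distance $\rho$ of the infinite-data path. The loss need not be convex.

Let $\bar\Gamma=\max_{i,l}\|\Gamma_{il}\|_{\rm op}$, and suppose

$$w\le\min\{\rho/2,\ \rho^2/(16T\bar\Gamma)\}.$$

We may take $R_l=2h$, $L_l=2h/\rho^2$ and $V_{il}=\bar\Gamma^2h^2$. For equal fresh batches of at least $d$ examples, the second sum in (10) is at most $5\bar\Gamma^2T^2/N$. A stable schedule thus needs only

$$N=O\big(md+\bar\Gamma^2T^2\ln^2S/w^2\big).$$

Compare any method that lets the error of step $i$ range over an interval of half-width $h/\sqrt{n_i}$. Even for $d=1$ and $g(a;x)=x$, where $\bar\Gamma=1$, its bound is at least

$$\sum_i\frac h{\sqrt{n_i}}\ge T\sqrt{m/N}.$$

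It therefore needs $N\ge mT^2/w^2$, however it allocates examples and however exactly it propagates errors. For $w\le T/\sqrt m$, Theorem 2 saves a factor of $m$, up to logarithms.

**An accurate output is not enough.** Let $x\in\{-1,1\}$ and let $a_1$ be its mean. Iterate $a_{i+1}=(3a_i-a_i^3)/2$, and output $a_m^2$. Every run on a single example outputs exactly 1.

If the true mean is $2^{-m/4}$, this output is accurate for large $m$. Indeed the infinite-data iterates grow by a factor of at least $11/8$ until they reach $1/2$, which takes at most $0.55m$ steps, and they then converge to 1. If the true mean is 0, the infinite-data output is 0.

A valid method that certifies the output in the first case must distinguish it from the second, which takes $\Omega(2^{m/2})$ examples. So Theorem 2 needs some condition beyond an accurate output. The second case also shows that repeated runs can agree perfectly and all be wrong.

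## 5 Conclusion

For any analytic learner, held-out examples with suitably chosen signed weights give a distribution-free test of the distance to the infinite-data model. On a stable schedule, this certificate costs only a polylogarithmic factor more than the run itself.

The constants in our proofs are large, and we have not tried the method experimentally. Our algorithm finds the scale of a schedule, but not its best division among the steps. Decision trees and hard $k$-means are not analytic. Convolving their statistics with a Gaussian in the parameters makes them so, but the certificate then concerns the smoothed learner.
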